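# How Many Labels Does Cheap Rejection Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reject option is most useful when rejecting costs much less than misclassifying. We ask how the number of labels needed to actively learn a linear reject option classifier depends on the rejection cost $d$. We answer this for Gaussian features in $\mathbb R^n$ and arbitrary labels. Given polynomially many unlabeled examples, reaching $C$ times the optimal risk takes
$$n\,d^{-\min\{1,\;1/(C-1)^2\}}+1/d$$
labels, up to logarithmic factors. Thus every fixed factor $C\in(1,2]$ costs about $n/d$ labels, and polynomial savings begin exactly when $C$ exceeds 2. The upper bound is attained by an online learner that outputs a linear classifier. It rests on a dimension-free covering theorem for classifiers that rarely err. The lower bound holds for every pool-based learner with any kind of output. We also give a polynomial time variant with exponent $4/(C-1)^2$ for $C>3$, when $d$ is small and the optimal risk is at most $d/\ln(1/d)$.

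## 1 Introduction

A classifier with a reject option may decline to predict. It pays $d\in(0,1/2)$ for a rejection and $1$ for an error (Chow 1970). In typical applications $d$ is small. For example, ordering one more medical test is far cheaper than treating the wrong disease. Labels are expensive in the same applications, so it matters how the labeling effort grows as $d$ shrinks.

Let $(x,y)\in\mathbb R^n\times\{\pm1\}$, where $n\ge2$, $x\sim N(0,I_n)$, and the law of $y$ given $x$ is arbitrary. A classifier $h$ takes values in $\{+1,-1,0\}$, where $0$ means rejection. Its risk is
$$R(h)=d\,P(h(x)=0)+P(h(x)=-y).$$
For a unit vector $w$ and a width $\rho\in[0,\infty]$, the linear classifier $h_{w,\rho}$ rejects if $|w\cdot x|\le\rho$ and otherwise predicts $\operatorname{sign}(w\cdot x)$. With $Z$ standard normal, its risk is
$$R(w,\rho)=d\,m(\rho)+\operatorname{err}(w,\rho),\qquad m(\rho)=P(|Z|\le\rho),\quad \operatorname{err}(w,\rho)=P(y\,w\cdot x<-\rho).$$
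Let $(w^*,\rho^*)$ minimize this risk, and call the minimum $\mathrm{OPT}$. Rejecting everything shows that $\mathrm{OPT}\le d$. The goal is to output $h$ with
$$R(h)\le C\cdot\mathrm{OPT}+\epsilon .\tag{1}$$
An *online* active learner sees independent examples one at a time and decides at once whether to query each label. A *pool-based* learner sees all the unlabeled examples first and then queries adaptively.

Shah and Manwani (2020) introduced online active learning of the classifiers $h_{w,\rho}$. Their algorithms, DRAL and DSAL, concentrate the queries near the two boundaries of the reject region and regard its middle as uninformative. In their experiments, the fraction of queried labels rises as $d$ falls. We ask how much of this rise is unavoidable.

Earlier work does not settle this. Margin-based methods learn ordinary halfspaces to within a constant factor from nearly $n$ labels (Balcan, Broder, and Zhang 2007; Awasthi, Balcan, and Long 2017; Shen 2021). However, the best ordinary halfspace can have error of order $\mathrm{OPT}/d$. Combining their localization with uniform convergence gives (1) from about $n/d$ labels, as we verify below. Shekhar, Ghavamzadeh, and Javidi (2019) give nonparametric minimax rates at a fixed cost. Puchkin and Zhivotovskiy (2021) and Zhu and Nowak (2022) use rejection to save labels, but they compete with classifiers that never reject. Jiang (2026) determines the dependence on the cost for passive, realizable, distribution-free learning. The limit $d\to0$ is related to reliable learning (Kalai, Kanade, and Mansour 2012). Diakonikolas, Ren, and Zarifis (2024) study the running time of its one-sided form for Gaussian halfspaces. The closest lower bound is that of Diakonikolas, Kane, and Ma (2024) for actively learning biased halfspaces, and we adapt their counting argument.

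### 1.1 Our Contributions

Let $\gamma(C)=\min\{1,(C-1)^{-2}\}$.

- We prove that the set of directions with few errors at a given width is covered by few caps. The radius of the caps is about half the bound on the diameter of the set, and their number does not depend on $n$ (Theorem 3).
- We give an online learner that achieves (1) with $\tilde O(n d^{-\gamma(C)}+1/d)$ labels for every $C>1$ (Theorem 5). It is not computationally efficient, but it has an efficient variant with a larger exponent (Theorem 6).
- We prove a matching lower bound (Theorem 8).
- On the hard instances, we show that ignoring the middle of the reject region costs a polynomial factor in labels when $C>2$ (Lemma 7).

## 2 Proposed Approach: Active Learning by Covering and Widening

Write $\Lambda=\ln(1/d)$, let $\phi$ be the standard normal density, and let $\Psi(a)=P(Z>a)$. The notation $\tilde O$ hides factors polynomial in $C$, $1/\ln C$ and $\ln(n/(d\epsilon\delta))$, where $\delta$ is the failure probability. Two unit vectors are *$\theta$-close* if their inner product is nonnegative and the sine of their angle is at most $\theta$. A *$\theta$-cover* of $S$ is a set of unit vectors that contains a vector $\theta$-close to each element of $S$. Appendix A states the standard facts (F1)–(F5) that we use.

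Checking every direction for an error rate of order $d$ takes about $n/d$ labels. We instead check for a much larger error rate $\lambda$, and we pay for the remaining uncertainty by widening the reject region. The first lemma shows how quickly widening helps.

**Lemma 1.** *Let $w,w'$ be $\theta$-close with $0<\theta\le1/2$, and let $\rho,b\ge0$. Then*
$$P\big(|w\cdot x|>\rho+b\theta,\ h_{w',\rho}(x)\ne\operatorname{sign}(w\cdot x)\big)\le\theta e^{-b^2/2}.$$

The next estimate is used in both the upper and the lower bound.

**Lemma 2.** *Let $a\ge2$ and $0<\kappa\le1/5$. If $Z,Z'$ are jointly Gaussian standard normals with correlation at most $\kappa/a^2$, then $P(Z>a,Z'>a)\le(1+2\kappa)\Psi(a)^2$.*

Both lemmas are proved in Appendix B.

### 2.1 Covering the Directions with Few Errors

**Theorem 3.** *Let $r>0$, $a\ge2$ and $0<\xi\le1$, and suppose that $\theta=(1+\xi)r/a\le1/2$. Let $S$ be a set of unit vectors with*
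$$\operatorname{err}(w,r)\le\xi\,m(r)\,\Psi(a)/5\qquad\text{for all }w\in S.$$
*Then, whatever the law of the labels:*

1. *$\|w-w'\|\le2\theta$ for all $w,w'\in S$.*
2. *$S$ has a $\theta$-cover of size at most $\exp(c_1a^6)$, where $c_1$ is an absolute constant.*

Appendix C has the proof. Suppose that many directions of $S$ lean away from a common center in nearly orthogonal ways. At a typical point in the middle of the center's reject region, some of them predict $+1$ and others predict $-1$. One of the two groups is wrong whatever the label, so there cannot be many such directions.

Passing from $2\theta$ to $\theta$ divides the exponent of $d$ by four. Indeed, a factor $C$ lets us widen by about $(C-1)r\approx(C-1)a\theta$. By Lemma 1, this is enough when $e^{-(C-1)^2a^2/2}\approx d$. The error rate that we must check is therefore $\lambda\approx e^{-a^2/2}\approx d^{1/(C-1)^2}$.

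### 2.2 The Algorithm

Since $\mathrm{OPT}$ is unknown, we try a grid of guesses $\mu$ for $\mathrm{OPT}/d$. We then compare the resulting classifiers in pairs.

**Lemma 4.** *Let $h,h'$ be classifiers and let $\kappa,\epsilon',\delta\in(0,1]$. There is an online procedure that, with probability $1-\delta$, selects one of them with risk at most $e^\kappa\min\{R(h),R(h')\}+\epsilon'$. It uses $N=O(\ln(2/\delta)/(d\kappa^2))$ labels and $O(N/\epsilon')$ examples.*

This is also proved in Appendix B. Let $A\ge1$ be the absolute constant in the guarantee (F5) for the halfspace learner of Shen (2021). Set
$$\xi=\frac{\min\{\ln C,1/\Lambda\}}{24},\quad C_0=Ce^{-14\xi},\quad b=\sqrt{2\ln\frac{2A}{\xi d}},\quad a=\max\Big\{2,\frac b{C_0-1}\Big\},\quad\lambda=\frac{\xi\Psi(a)}{25}.$$

**Algorithm 1: Cover and Widen Active Learning (CWAL)**

Begin with one candidate, the classifier that always rejects. For each $\mu=e^{j\xi}\epsilon/(4Cd)<1$, where $j=0,1,\dots$, run the following steps.

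1. **Localize.** Run the learner of (F5) with noise bound $\mu$ to get a unit vector $u$. Let $W$ be the set of unit vectors within distance $A\mu$ of $u$, and let $\bar\rho=m^{-1}(\min\{1,C\mu\})$. Put $T=\bar\rho+2Ab\mu$ if $2A\mu\le1/2$, and $T=\infty$ otherwise. In Steps 2 and 3, query $x$ exactly when $|u\cdot x|\le T$. Let $\widehat{\operatorname{err}}(w,\rho)$ be the number of queried examples with $y\,w\cdot x<-\rho$ in the current step, divided by the number of examples read in that step.
2. **Cover.** If $\lambda<d$, put $U=W$ and go to Step 3. Otherwise, abandon this guess if $\mu>1/2$. Put $r=m^{-1}(\mu)$ and $\theta=(1+\xi)r/a$. Read $N_1$ examples, and let $U$ be a smallest $\theta$-cover of
$$S=\{w\in W:\widehat{\operatorname{err}}(w,r)\le2\lambda\mu\}.$$
Abandon this guess if $S$ is empty or $|U|>\exp(c_1a^6)$.
3. **Widen.** Read $N_2$ new examples. Add to the candidates a minimizer of $d\,m(\rho)+\widehat{\operatorname{err}}(w,\rho)$ over $U\times[0,\bar\rho]$.

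Finally, pass through the $J$ candidates, each time keeping the winner of Lemma 4 with $\kappa=\xi/J$ and $\epsilon'=\epsilon/(4J)$. Output the last winner. The sample sizes $N_1,N_2$ are given in Appendix D.

### 2.3 Label Bounds for CWAL

**Theorem 5.** *Let $C>1$, $d\in(0,1/2)$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, CWAL outputs a linear reject option classifier satisfying (1). It reads $\tilde O(\operatorname{poly}(n,1/d,1/\epsilon))$ examples and queries*
$$\tilde O\big(n\,d^{-\gamma(C)}+1/d\big)$$
*labels.*

Appendix D has the proof. We do not know how to compute the cover efficiently. A single direction with few errors can be found by minimizing a hinge loss, and part 1 of Theorem 3 then gives the following.

**Theorem 6.** *For every $C>3$ there is $d_0(C)>0$ with the following property. For $d\le d_0(C)$, a polynomial time online learner outputs, with probability at least $1-\delta$, a linear classifier satisfying (1) whenever $\mathrm{OPT}\le d/\Lambda$. It queries $\tilde O(n\,d^{-4/(C-1)^2}+1/d)$ labels.*

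Appendix E has the proof.

## 3 Lower Bounds

The symbols $r,b,\theta,a$ take new values in this section and in Appendix F.

### 3.1 The Hard Instances

We use a parameter $s\ge0$ to describe how much of the middle of the reject region a learner ignores. The case $s=0$ places no restriction on the learner. Put $\gamma_s(C)=\min\{1,(1+s)^2/(C-1)^2\}$, so that $\gamma_0=\gamma$, and let
$$C_1=Ce^{3/\Lambda},\qquad r=\frac1{C_1\Lambda},\qquad b=\sqrt{2\ln\frac1{d\Lambda^2}},\qquad\theta=\frac{r\max\{1+s,\,C_1-1\}}b .$$
Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. For a unit vector $v\in\mathbb R^{n-1}$, let $D_v$ have the deterministic labels
$$y=\begin{cases}\operatorname{sign}(v\cdot z)&\text{if }\ \theta|v\cdot z|>\max\{r+\min(|t|,sr),\ |t|-r\},\\ \operatorname{sign}(t)&\text{otherwise.}\end{cases}\tag{2}$$
As Appendix F verifies, the classifier with direction proportional to $(1,\theta v)$ and width $r$ never errs on $D_v$. Hence $\mathrm{OPT}\le d\,m(r)$.

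These instances explain the threshold 2. Take $s=0$, and consider the rare points where $\theta|v\cdot z|$ just exceeds $r$. There the true reject region has moved sideways by $r$, so in the coordinate $t$ it is about $[0,2r]$ or $[-2r,0]$. Inside it, the labels contradict $\operatorname{sign}(t)$. A learner that does not know $v$ must reject nearly all of $[-2r,2r]$, even if such points have frequency only slightly above $d$.

**Lemma 7.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\le d_0$, $C\ge1$, $s\ge0$, $\epsilon\le d/\Lambda^3$, $M\ge3$ and $n-1\ge10^4\Lambda^5\ln M$. Suppose that a learner with a pool of $M$ examples makes at most $Q$ queries, none at a point with $|t|<sr$. If on every $D_v$ it outputs $h$ with $R(h)\le Cd\,m(r)+\epsilon$ with probability at least $2/3$, then*
$$Q\ge c\,\frac{n\,d^{-\gamma_s(C)}}{\Lambda^7\ln M}.$$

Appendix F has the proof. For $C>2$ and $s>0$ we have $\gamma_s(C)>\gamma(C)$, while CWAL reaches the same risk with exponent $\gamma(C)$. For example, at $C=3$, avoiding the band $|t|<r$ raises the coefficient of $n$ from $d^{-1/4}$ to $d^{-1}$. This statement concerns a fixed excluded band, so it is not an analysis of the moving query region of DRAL.

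### 3.2 The Minimax Label Complexity

**Theorem 8.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\le d_0$, $1\le C\le\Lambda$, $\epsilon\le d/\Lambda^3$ and $M\ge3$. Suppose that a learner with a pool of $M$ examples makes at most $Q$ queries and satisfies (1) with probability at least $2/3$ for every law of the labels. Its output may be any classifier. Then*
$$Q\ge c\left(\frac{n\,d^{-\gamma(C)}}{\Lambda^7\ln M}+\frac1{Cd}\right).$$

Appendix G has the proof. An online learner is a special pool-based learner, so Theorems 5 and 8 give our main result.

**Corollary 9.** *Fix $C>1$, let $d$ be small enough, and let $\epsilon\le d/\Lambda^3$. With a sufficiently large polynomial number of unlabeled examples, the minimax number of labels needed to achieve (1) with probability $2/3$ is*
$$n\,d^{-\min\{1,\,1/(C-1)^2\}}+1/d$$
*up to factors polylogarithmic in $n/(d\epsilon)$. This holds for online and for pool-based learners, whether or not the output must be linear.*

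## 4 Conclusion

We have determined, up to logarithmic factors, how the rejection cost affects the label complexity of linear reject option classifiers with Gaussian features. For $C\le2$, the dimension and $1/d$ multiply. Beyond 2 they gradually separate, and at $C=1+\sqrt{\ln(1/d)}$ only $\tilde O(n+1/d)$ labels are needed. Our efficient learner starts saving labels only at $C>3$. It remains open whether the exponent $\gamma(C)$ can be attained in polynomial time.

## Appendix A: Standard Facts

**(F1)** The function $m$ is concave with $m(0)=0$. So it is subadditive, $m(k\rho)\le k\,m(\rho)$ for $k\ge1$, and $m(k\rho)\ge k\,m(\rho)$ for $0\le k\le1$. Also $\sqrt{2/\pi}\,\rho e^{-\rho^2/2}\le m(\rho)\le\sqrt{2/\pi}\,\rho$. If $m(\rho)\le1/2$, then $\rho\le1.35\,m(\rho)$.

**(F2)** For $a\ge2$, $\Psi(a)\ge0.8\,\phi(a)/a$. For $b\ge0$, $\Psi(b)\le e^{-b^2/2}$ and $\int_b^\infty\Psi\le\phi(b)$.

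**(F3)** If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $e$ is a unit vector, then $P(v\cdot e>\tau)\le e^{-k\tau^2/2}$ for $\tau\ge0$ (Ball 1997). Also $P(\chi_k^2>(1+\eta)k)\le e^{-k\eta^2/8}$ for $0<\eta<1$.

**(F4)** (Li, Long, and Srinivasan 2001; Har-Peled and Sharir 2011.) Take a class of events of VC dimension at most $V$, and let $\eta,p,\delta\in(0,1)$. With probability $1-\delta$, a sample of size $O\big((V\ln(2/p)+\ln(2/\delta))/(\eta^2p)\big)$ satisfies $|\hat P(E)-P(E)|\le\eta\max\{P(E),p\}$ for every $E$ in the class.

**(F5)** (Shen 2021.) There are an absolute constant $A\ge1$ and a polynomial time online learner with the following property. Given $\mu,\delta\in(0,1)$, it queries $n\cdot\operatorname{polylog}(n/(\mu\delta))$ labels. If a unit vector $w^*$ has $P(y\ne\operatorname{sign}(w^*\cdot x))\le\mu$, then with probability $1-\delta$ it outputs a unit vector $u$ with $\|u-w^*\|\le A\mu$. Shen states the guarantee for the probability of disagreement, which for Gaussian $x$ is the angle divided by $\pi$.

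## Appendix B: Proofs of Lemmas 1, 2 and 4

**Proof of Lemma 1.** Write $w=w'\cos\alpha+e\sin\alpha$ with $e\perp w'$ a unit vector, and let $t=w'\cdot x$. If $w\cdot x>\rho+b\theta$ and $t\le\rho$, then
$$(e\cdot x)\sin\alpha>b\theta+\rho-t\cos\alpha\ge b\theta+(\rho-t)\cos\alpha .$$
Hence $e\cdot x>b+(\rho-t)\cos\alpha/\theta$. Since $e\cdot x$ and $t$ are independent, the probability of this case is at most
$$\int_{-\infty}^\rho\phi(t)\,\Psi\Big(b+\frac{(\rho-t)\cos\alpha}\theta\Big)dt\le\frac{\theta\,\phi(b)}{\sqrt{2\pi}\cos\alpha}\le\frac\theta5e^{-b^2/2}.$$
We used (F2) and $\cos\alpha\ge\sqrt3/2$. The case $w\cdot x<-\rho-b\theta$ is symmetric. ∎

**Proof of Lemma 2.** At correlation $\varrho=0$ the probability is $\Psi(a)^2$. By Plackett's (1954) identity, its derivative in $\varrho$ is the joint density at $(a,a)$, namely $e^{-a^2/(1+\varrho)}/(2\pi\sqrt{1-\varrho^2})$. This is positive, which handles $\varrho<0$. For $0\le\varrho\le\kappa/a^2\le1/20$, the derivative is at most
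$$e^{1/5}(1-1/400)^{-1/2}\phi(a)^2\le2a^2\Psi(a)^2$$
by (F2). Integrating over $\varrho$ gives the claim. ∎

**Proof of Lemma 4.** Let $\Delta=\{h\ne h'\}$. Query the points of $\Delta$ until $N$ of them are found or $\lceil 8N/\epsilon'\rceil$ examples have been read. Select the classifier with the smaller total loss on these points.

If $P(\Delta)\le\epsilon'$, either choice works. Otherwise, we find $N$ points except with probability $e^{-N}$. Let $\ell\ge\ell'$ be the two risks conditional on $\Delta$. At every point of $\Delta$, one of the classifiers rejects or errs, so $\ell\ge d/2$. If $\ell\le e^\kappa\ell'$, either choice works. Otherwise $\ell'\le(1-\kappa/2)\ell$. Chernoff bounds then put the two empirical means on the correct sides of $(1-\kappa/4)\ell$, except with probability $2e^{-\Omega(N\kappa^2d)}$. ∎

## Appendix C: Proof of Theorem 3

Let $p=\Psi(a)$, and recall that $\theta a=(1+\xi)r$.

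**Part 1.** Suppose that $\|w-w'\|>2\theta$. Let $e=(w-w')/\|w-w'\|$ and $\bar w=(w+w')/2$. Then $\bar w\perp e$ and $\|\bar w\|\le1$. By (F1), the event $\{|\bar w\cdot x|\le\xi r,\ e\cdot x>a\}$ has probability at least $\xi m(r)p$. On it, $w\cdot x>r$ and $w'\cdot x<-r$, so one of the two classifiers errs. This contradicts $\operatorname{err}(w,r)+\operatorname{err}(w',r)\le2\xi m(r)p/5$.

**Part 2.** Put $\tau=1/(64a^2)$ and $K=\lceil32/p\rceil$. For a unit vector $c$, write $w^\perp=w-(w\cdot c)c$, and let
$$S_c=\{w^\perp/\|w^\perp\|:\ w\in S,\ \|w^\perp\|>\theta\}.$$

*Claim. The set $S_c$ does not contain $K$ vectors with pairwise inner products at most $\tau$.*

Suppose that $e_1,\dots,e_K$ are such vectors, arising from $w_1,\dots,w_K\in S$. Let $X_\pm=\#\{i:\pm e_i\cdot x>a\}$. Then $\mathbb EX_\pm=Kp$, and Lemma 2 with $\kappa=1/64$ gives
$$\operatorname{Var}X_\pm\le Kp+(Kp)^2/32\le(Kp)^2/16 .$$
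By Chebyshev's inequality, $X_+$ and $X_-$ are both at least $Kp/2$ with probability at least $1/2$. Independently of this, $|c\cdot x|\le\xi r$ with probability at least $\xi m(r)$.

When $|c\cdot x|\le\xi r$, the inequality $\pm e_i\cdot x>a$ implies $\pm w_i\cdot x>\theta a-\xi r=r$. So when both events hold, at least $Kp/2$ of the classifiers $h_{w_i,r}$ predict each sign, and at least $Kp/2$ of them err. Therefore
$$\frac1K\sum_i\operatorname{err}(w_i,r)\ge\frac{\xi m(r)p}4 .$$
This contradicts the hypothesis and proves the claim.

We now use a greedy argument of the Maurey–Jones–Barron type (Barron 1993). For each unit vector $c$, choose a maximal subset $E(c)\subseteq S_c$ with pairwise inner products at most $\tau$. By the claim, $|E(c)|<K$. Put $g=\tau^2\theta^2\le1$. Define the children of $c$ to be the unit vectors
$$c'=(c+\tau\theta e)/\sqrt{1+g},\qquad e\in E(c).$$

Suppose that $w\in S$ has $\beta=w\cdot c\ge0$ and is not $\theta$-close to $c$. Then $\|w^\perp\|>\theta$. By maximality, some $e\in E(c)$ has $w\cdot e>\tau\theta$. The corresponding child satisfies
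$$w\cdot c'\ge\frac{\beta+g}{1+g/2}=\beta+\frac{g(1-\beta/2)}{1+g/2}\ge\beta+\frac g3 .$$

Root the tree at any $c_0\in S$. By part 1, every $w\in S$ has $w\cdot c_0\ge1-2\theta^2>0$. Inner products of unit vectors are at most 1, so the descent reaches a node $\theta$-close to $w$ within $2\theta^2/(g/3)=6/\tau^2$ steps. The nodes up to this depth form a $\theta$-cover of size at most $K^{1+6/\tau^2}$. By (F2), $\ln K=O(a^2)$, so this size is $\exp(O(a^6))$. ∎

## Appendix D: Proof of Theorem 5

Note that $\xi<0.07$ and $C_0>1$. If $C_0\le2$, then $a\ge b$, and so $\lambda<e^{-b^2/2}<d$. Thus $\lambda\ge d$ implies $C_0>2$.

**Sample sizes and labels.** There are $\tilde O(1)$ guesses. We divide the failure probability $\delta$ equally among the $\tilde O(1)$ random events used below. Define
$$\operatorname{err}_{\rm in}(w,\rho)=P(|u\cdot x|\le T,\ y\,w\cdot x<-\rho),$$
so that $\widehat{\operatorname{err}}$ is its empirical version. These events are halfspaces in $yx$ intersected with a fixed set, so they have VC dimension at most $n+1$. If $w$ is restricted to a finite set $U$, they form $|U|$ nested families and have VC dimension $O(\ln(2|U|))$.

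Take $N_1$ from (F4) with $(\eta,p)=(1/2,\lambda\mu)$. Take $N_2$ from (F4) with $(\eta,p)=(\xi,d\mu)$, for the events with $w\in U$. By (F1), each example is queried with probability
$$m(T)\le(C+2Ab+4A)\mu=\tilde O(\mu).$$
If $\lambda<d$, Step 3 therefore uses $\tilde O(n/d)$ labels. If $\lambda\ge d$, Step 2 uses $\tilde O(n/\lambda)$ labels and Step 3 uses $\tilde O(a^6/d)=\tilde O(1/d)$ labels. These counts hold with high probability by Chernoff bounds, and we abandon any guess that exceeds its budget. Step 1 uses $\tilde O(n)$ labels, and the final comparisons use $\tilde O(1/d)$.

By (F2), $1/\lambda=O(ae^{a^2/2}/\xi)$. Hence $1/\max\{\lambda,d\}=\tilde O(d^{-\gamma(C_0)})$, whether or not $C_0>2$. For every $s\ge0$,
$$\gamma_s\ \text{is 4-Lipschitz as a function of }\ln C,\tag{3}$$
because $|C\gamma_s'(C)|\le2C/(C-1)\le4$ for $C>2+s$. So $d^{-\gamma(C_0)}\le e^{56\xi\Lambda}d^{-\gamma(C)}=O(d^{-\gamma(C)})$, which gives the label bound. Since $d\mu\ge\epsilon/(4C)$, the number of examples is polynomial.

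**The right guess.** Let $q$ be the smallest number of the form $e^{j\xi}\epsilon/(4C)$, $j\ge0$, that is at least $\mathrm{OPT}$, and put $\mu=q/d$. Then $q\le\max\{e^\xi\,\mathrm{OPT},\ \epsilon/(4C)\}$.

It suffices to find a candidate with risk at most $e^{12\xi}C_0q$. Indeed, by Lemma 4 the output then has risk at most
$$e^\xi\big(e^{12\xi}C_0q+\epsilon/4\big)\le C\cdot\mathrm{OPT}+\epsilon .$$
If $\mu\ge1$, or if $\lambda\ge d$ and $\mu>1/2$, then rejecting everything has risk $d\le C_0q$. Assume that neither case holds.

The halfspace $\operatorname{sign}(w^*\cdot x)$ has error at most $m(\rho^*)+\operatorname{err}(w^*,\rho^*)\le\mathrm{OPT}/d\le\mu$. By (F5), $w^*\in W$. Also $m(\rho^*)\le\mu$, so $\rho^*\le\bar\rho$.

**Localization.** Let $w$ be a unit vector with $\|w-u\|\le2A\mu$, and let $\rho\le\bar\rho$. Then
$$P\big(|u\cdot x|>T,\ h_{w,\rho}(x)\ne\operatorname{sign}(u\cdot x)\big)\le2A\mu\,e^{-b^2/2}=\xi q.\tag{4}$$
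This follows from Lemma 1 if $T<\infty$ and is trivial otherwise. Put
$$\nu=P(|u\cdot x|>T,\ y\ne\operatorname{sign}(u\cdot x)),\qquad R_{\rm in}(w,\rho)=d\,m(\rho)+\operatorname{err}_{\rm in}(w,\rho).$$
For the same pairs $(w,\rho)$, inequality (4) gives
$$|R(w,\rho)-R_{\rm in}(w,\rho)-\nu|\le\xi q.\tag{5}$$

**A good classifier is available.** We show that all of $U$ lies within $2A\mu$ of $u$, and that some $h^\circ\in U\times[0,\bar\rho]$ has
$$R(h^\circ)\le(1+\xi)^3C_0q.\tag{6}$$
If $\lambda<d$, take $h^\circ=(w^*,\rho^*)$.

Now let $\lambda\ge d$. Since $r\ge\rho^*$, we have $\operatorname{err}_{\rm in}(w^*,r)\le q\le\lambda\mu$. By (F4), $w^*\in S$, and every $w\in S$ has $\operatorname{err}_{\rm in}(w,r)\le4\lambda\mu$.

Consider the distribution obtained by replacing $y$ with $\operatorname{sign}(u\cdot x)$ wherever $|u\cdot x|>T$. Its features are still Gaussian. By (4), each $w\in S$ has error at width $r$ under this distribution at most
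$$4\lambda\mu+\xi q\le5\lambda\mu=\xi m(r)\Psi(a)/5 .$$
By (F1), $\theta\le0.73\mu<1/2$. Theorem 3 applies, so $|U|\le\exp(c_1a^6)$. As $U$ is a smallest cover, each of its elements is $\theta$-close to a point of $W$. It is therefore within distance $\mu$ of that point, and within $2A\mu$ of $u$.

Choose $c\in U$ that is $\theta$-close to $w^*$, and let $h^\circ=(c,\rho^*+b\theta)$. We have $b\theta\le(1+\xi)(C_0-1)r$ and $C_0>2$. By (F1),
$$m(\rho^*+b\theta)\le m(\rho^*)+(1+\xi)(C_0-1)\mu\le C\mu ,$$
so the width of $h^\circ$ is at most $\bar\rho$. By Lemma 1, its error exceeds $\operatorname{err}(w^*,\rho^*)$ by at most $\theta e^{-b^2/2}\le\xi q$. Thus
$$R(h^\circ)\le\mathrm{OPT}+(1+\xi)(C_0-1)q+\xi q\le(1+\xi)C_0q,\tag{7}$$
which implies (6).

**Step 3 finds one nearly as good.** By (F4), the objective in Step 3 is within $\xi(R_{\rm in}+q)$ of $R_{\rm in}$ on all of $U\times[0,\bar\rho]$. Its minimizer $\hat h$ therefore satisfies
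$$R_{\rm in}(\hat h)\le(1+3\xi)R_{\rm in}(h^\circ)+3\xi q .$$
Applying (5) to both classifiers, and using $\nu\ge0$ and (6), we get
$$R(\hat h)\le(1+3\xi)R(h^\circ)+6\xi q\le e^{12\xi}C_0q.\qquad∎$$

## Appendix E: Proof of Theorem 6

Here $C>3$ is fixed, and $o(\cdot)$ refers to $d\to0$. We may assume that $\epsilon\le d/\Lambda$. The right guess then has $\mu\le2/\Lambda$, and we run only such guesses. For small $d$, we have $\xi=1/(24\Lambda)$, $C_0>3$, $T=O(b\mu)$ and $A^2\mu^2\le\xi$.

Redefine $a=2b/(C_0-1)$, and keep $\lambda=\xi\Psi(a)/25$. Then $a\to\infty$ and $\lambda=d^{4/(C-1)^2+o(1)}$. In particular, $bd=o(\xi\lambda)$. By (F2) and (3), $1/\lambda=\tilde O(d^{-4/(C-1)^2})$.

Replace the cover in Step 2 as follows. Minimize the convex function
$$H(w)=\frac1{N_1}\sum_{i:\,|u\cdot x_i|\le T}[-y_i\,w\cdot x_i-r]_+$$
over $\{w:\|w\|\le1,\ w\cdot u\ge1-A^2\mu^2/2\}$, to additive accuracy $\xi r\lambda\mu$. Call the solution $\hat w$, and put $c=\hat w/\|\hat w\|$ and $U=\{c\}$. Then $c\in W$ and $\|\hat w\|\ge1/(1+\xi)$. Step 3 is now a one-dimensional search, so the algorithm runs in polynomial time.

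Consider the right guess, for which $w^*$ is feasible. On the query region, $|w^*\cdot x|\le T+A\mu|Z|$, where $Z$ is standard normal and independent of $u\cdot x$. There the hinge loss of $w^*$ is at most
$$(T+A\mu b)\,\mathbb I\{y\,w^*\cdot x<-r\}+A\mu\,[\,|Z|-b\,]_+ .$$
Using (F2), $\phi(b)\le d$ and $r\ge\mu$, we obtain
$$\mathbb EH(w^*)\le(T+A\mu b)q+2A\mu\,m(T)\phi(b)=O(bd\mu^2)=o(\xi r\lambda\mu).$$
By Markov's inequality, $H(\hat w)\le2\xi r\lambda\mu$ with probability at least $0.9$.

Put $r'=(1+\xi)^2r$. A queried example with $y\,c\cdot x<-r'$ has hinge loss at least $\xi r$ at $\hat w$. Hence $\widehat{\operatorname{err}}(c,r')\le2\lambda\mu$, and (F4) gives $\operatorname{err}_{\rm in}(c,r')\le4\lambda\mu$. The same bound holds for $w^*$, and $r'\le\bar\rho$.

Apply part 1 of Theorem 3 at width $r'$ to the modified distribution of Appendix D. It gives
$$\|c-w^*\|\le\theta':=2(1+\xi)^3r/a\le\mu .$$
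Now $b\theta'=(1+\xi)^3(C_0-1)r$. The computation leading to (7) shows that $h^\circ=(c,\rho^*+b\theta')$ has width at most $\bar\rho$ and satisfies (6).

The rest of Appendix D is unchanged. Repeating each guess $O(\ln(2/\delta))$ times and keeping all the candidates raises the success probability to $1-\delta$. ∎

## Appendix F: Proof of Lemma 7

Let $k=n-1$ and $a=(1+s)r/\theta=b\sqrt{\gamma_s(C_1)}$. Take $d_0$ small enough that $b\ge2$ and, by (F2), $\Psi(b)\ge2d\Lambda$. Note that $a^2\le b^2\le2\Lambda$. The labels (2) have three properties.

- **(P1)** $y(t+\theta v\cdot z)\ge-r$. This is clear if $t$ and $v\cdot z$ have the same sign. Otherwise the left side equals $\theta|v\cdot z|-|t|>-r$ in the first case of (2), and $|t|-\theta|v\cdot z|\ge-r$ in the second. Hence $\mathrm{OPT}\le d\,m(r)$.
- **(P2)** If $|t|\le C_1r$ and $|v\cdot z|>b$, then $y=\operatorname{sign}(v\cdot z)$.
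- **(P3)** Call a point *flipped* if $y\ne\operatorname{sign}(t)$. A flipped point with $|t|\ge sr$ has $v\cdot\tilde z>a$, where $\tilde z=-\operatorname{sign}(t)z$.

Say that $h$ *succeeds on $v$* if its risk under $D_v$ is at most $Cd\,m(r)+\epsilon$. Let $\sigma$ be the uniform probability measure on unit vectors $v$.

**Step 1: a fixed classifier succeeds on few $v$.** This step is in the spirit of the correlation inequality of Chakrabarti and Regev (2012), but a second moment suffices here.

Fix $h$, let $V$ be the set on which it succeeds, and suppose that $\sigma(V)>0$. Let $B=\{|t|\le C_1r\}=\{|t|\le1/\Lambda\}$. By (F1), for small $d$,
$$\frac{Cd\,m(r)+\epsilon}{d\,P(B)}\le\Big(e^{-3/\Lambda}+\frac2{\Lambda^2}\Big)e^{1/(2\Lambda^2)}\le1-\frac2\Lambda.\tag{8}$$
Hence $P(h=0\mid B)\le1-2/\Lambda$. So for some $\omega\in\{\pm1\}$, the event $G=\{h=\omega\}$ has $\beta:=P(G\mid B)\ge1/\Lambda$. Define
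$$F(z)=\frac{\sigma\{v\in V:\ \omega\,v\cdot z<-b\}}{\sigma(V)\,\Psi(b)}.$$
Then $\mathbb EF=1$, and $F$ is independent of $B$.

By (P2), $h$ errs under $D_v$ on $B\cap G\cap\{\omega\,v\cdot z<-b\}$. For $v\in V$, this event has probability at most $d\,P(B)$ by (8). Averaging over $v\in V$ gives
$$\mathbb E[\mathbb I_GF\mid B]\le d/\Psi(b)\le\beta/2 .$$
By the Cauchy–Schwarz inequality,
$$\beta/2\le\mathbb E[\mathbb I_G(1-F)\mid B]\le\sqrt{\beta\operatorname{Var}F}.$$
Thus $\operatorname{Var}F\ge1/(4\Lambda)$.

On the other hand, $\mathbb EF^2$ is the average of $P(v\cdot z>b,\ v'\cdot z>b)/\Psi(b)^2$ over independent uniform $v,v'\in V$. Let $\tau=1/(32\Lambda^2)$. If $v\cdot v'\le\tau$, Lemma 2 with $\kappa=1/(16\Lambda)$ bounds this ratio by $1+1/(8\Lambda)$. The ratio is always at most $1/\Psi(b)$. By (F3),
$$\operatorname{Var}F\le\frac1{8\Lambda}+\frac{e^{-k\tau^2/2}}{\sigma(V)\,\Psi(b)}.$$
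Comparing the two bounds on the variance, we get
$$\sigma(V)\le4\exp\Big(\Lambda-\frac k{2048\Lambda^4}\Big).\tag{9}$$

**Step 2: the learner sees few flipped labels.** We adapt the decision tree count of Diakonikolas, Kane, and Ma (2024). Let
$$j=\Big\lfloor\frac k{10^4\Lambda^5\ln M}\Big\rfloor\ge1,\qquad\eta=\frac1{2\Lambda},$$
and suppose for a contradiction that $Q\le j\,e^{a^2/2-5}$. Draw $v$ from $\sigma$, independently of the pool. The labels are deterministic, so we may assume that no point is queried twice.

The vectors $\tilde z_i$ of the pool are independent standard Gaussians. By (F3), except with probability $M^je^{-k\eta^2/8}\le e^{-2\Lambda}$, every set $I$ of $j$ pool points satisfies
$$\Big\|\sum_{i\in I}\tilde z_i\Big\|^2\le jk(1+\eta).$$
Fix such a pool, and fix the learner's random seed.

Let $I$ be a set of $j$ points that the learner is allowed to query. If all of them are flipped, then $v\cdot\sum_{i\in I}\tilde z_i>ja$ by (P3). By (F3) and $a^2\eta\le1$, the probability of this over $v$ is at most
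$$e^{-ja^2/(2(1+\eta))}\le e^{-j(a^2-1)/2}.$$

The learner is now a decision tree of depth at most $Q$ that branches on whether a point is flipped. At most $\binom Qj$ of its paths end at a $j$-th flipped answer, and each such path determines a set $I$. So the probability of seeing at least $j$ flipped labels is at most
$$(eQ/j)^j\,e^{-j(a^2-1)/2}\le e^{-3}.$$

**Step 3: few outputs remain.** If the learner sees fewer than $j$ flipped labels, its output is determined by the set of points at which it saw them. There are at most $M^j$ such sets, and the corresponding list of outputs does not depend on $v$. By (9), the probability that some output in this list succeeds on $v$ is at most
$$4\exp\big(j\ln M+\Lambda-4\Lambda j\ln M\big)\le4e^{-2\Lambda}.$$
The total probability of success is at most $e^{-3}+5e^{-2\Lambda}<2/3$, a contradiction. Hence $Q>j\,e^{a^2/2-5}$. Finally, (3) gives
$$e^{a^2/2}=(d\Lambda^2)^{-\gamma_s(C_1)}\ge e^{-12}\Lambda^{-2}d^{-\gamma_s(C)},$$
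and $j=\Omega(n/(\Lambda^5\ln M))$. ∎

## Appendix G: Proof of Theorem 8

We first show that $Q\ge1/(12Cd)$. Let $D_0$ have the labels $y=\operatorname{sign}(t)$. Let $D_1$ reverse each of these labels independently with probability $p=4Cd$, which is at most $1/2$ for small $d_0$.

Under $D_0$ we have $\mathrm{OPT}=0$. An output satisfying (1) there has risk at most $\epsilon\le d/4$, so it rejects with probability at most $1/4$. Under $D_1$, the same output has risk at least
$$3p/4=3Cd>Cd+\epsilon\ge C\cdot\mathrm{OPT}+\epsilon .$$
Thus the laws of the output under $D_0$ and $D_1$ are at total variation distance at least $1/3$. The two runs can be coupled to agree unless a queried label is reversed, which happens with probability at most $Qp$. Hence $Q\ge1/(3p)=1/(12Cd)$.

If $n-1\ge10^4\Lambda^5\ln M$, then (P1) and Lemma 7 with $s=0$ bound $Q$ below by a constant times the first term of the theorem. Otherwise that term is $O(1/(d\Lambda^2))=O(1/(Cd))$, so the bound just proved covers it. Averaging the two lower bounds completes the proof. ∎
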